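\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Eb}{\bar E}
\newcommand{\G}{\mathcal G}
\newcommand{\Rem}{\mathcal R}

\begin{document}
\begin{center}
\textbf{\large A Short Proof of Asymptotic Normality for\\
Censored Quantile Regression with Many Controls}\\[6pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper gives a short proof that the debiased censored quantile regression
estimator of \citet{hong} is asymptotically normal. The censoring probability
cancels from the orthogonal score, except in the indicator that selects the
sample. One pointwise inequality then replaces the functional derivatives of the
original proof, and Chebyshev's inequality on a grid replaces its entropy bounds.
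The printed theorem needs corrections, including one to its variance, and I prove
the corrected statement. The original proof takes the first-step convergence rates
as given. I also prove these rates, for Lasso and Post-Lasso, under explicit
additional conditions.
\end{abstract}

\section{Introduction}

Many economic outcomes are recorded only above a threshold, and an estimated
treatment effect is often credible only after conditioning on many controls.
\citet{hong} handles both features with the DMLCQR estimator, which adds an
orthogonal score and cross-fitting to the method of \citet{bh}. Theorem 1 of that
paper states that the estimator is asymptotically normal at the rate $\sqrt N$.
Its proof passes through first and second Gateaux derivatives, entropy bounds and
a maximal inequality for empirical processes. The two ways of aggregating the
folds are treated separately.

I give an elementary proof built on three observations. First, the conditional
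mean of the score is proportional to the minimum of two numbers, so its bias can be
bounded pointwise. The bound covers errors in the selection indicator, which the
original derivative calculations hold fixed. Second, the score of each observation
is monotone in the target parameter, so it suffices to control it on a grid. Third,
both aggregation rules reduce to projecting a vector on a line. The probabilistic
tools are the inequalities of Markov, Chebyshev and Bernstein, and Lyapunov's
central limit theorem.

The result differs from the printed one, because one printed hypothesis cannot hold
literally and the printed variance is wrong once that hypothesis is repaired.
Section 3 lists the corrections and gives a counterexample. My Theorem
\ref{t:main} keeps Hong's growth conditions, approximate sparsity, non-identically
distributed data and both aggregation rules. Like Hong's proof, it starts from
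convergence rates for the first-step estimators. Hong quotes two of these from the
uncensored case and asserts the third without a model for the censoring
probability. I do not derive the rates from Hong's conditions alone. Theorem
\ref{t:first} proves them under additional conditions, by an argument that the
proof of Theorem \ref{t:main} does not use.

\subsection{Literature review}

Quantile regression under fixed censoring begins with \citet{powell}. \citet{bh},
\citet{kp} and \citet{ch} obtain convex problems by first selecting the
observations whose conditional quantile is uncensored. At the true parameter, the
simplified score below is Powell's moment function with a residualized regressor.
In high dimensions, \citet{mv} penalize Powell's median estimator and \citet{bg}
debias it.

The closest work is \citet{hong}, to whom the estimator and the theorem are due.
Hong's proof adapts the uncensored analysis of \citet{bck}, and I know of no other
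proof. Several devices in mine are borrowed. Conditioning on the auxiliary sample
follows \citet{dml}. The bound for observations near the selection boundary is the
margin argument of classification theory \citep{at}. Monotone interpolation between
grid points is classical; see \citet{bickel}. The final comparison of norms follows
\citet{pp}. For the first step, I use the basic inequality, localization by
convexity and contraction as in \citet{vdg}, \citet{brt} and \citet{bc}.

\subsection{Plan of the paper}

Section 2 sets out the model. Section 3 simplifies the score and states the
algorithm, the conditions and the results. Section 4 concludes. Appendices A.1--A.3
prove asymptotic normality, and Appendix A.4 proves the first-step rates.

\textit{Notation.} The $N$ observations are independent, and their laws may depend
on both $i$ and $N$. I write $\Eb[Z]=N^{-1}\sum_{i=1}^NE[Z_i]$, holding fixed any
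estimate that appears in $Z_i$. The norms $\|\cdot\|$, $\|\cdot\|_1$ and
$\|\cdot\|_\infty$ are the Euclidean, sum and maximum norms, and $\|\cdot\|_0$
counts nonzero entries. The positive constants $c,C$ do not depend on $N$ and may
change between occurrences. The relations $Z\lesssim Z'$ and $Z\lesssim_PZ'$ mean
$Z\le CZ'$ and $Z=O_P(Z')$.

\section{Censored quantile regression model}

Fix $\tau\in(0,1)$. Let $d_i$ be the treatment, $z_i$ the confounders,
$x_i\in\mathbb R^p$ a vector of functions of $z_i$, and put $w_i=(d_i,z_i)$ and
$X_i=(d_i,x_i')'$. The model is
\[
y_i^*=d_i\theta_0+g_i+\epsilon_i,\qquad
g_i=g(z_i)=x_i'\beta_0+r_i,\qquad
y_i=\max(y_i^*,c_i).
\]
Censoring is fixed: $c_i$ is a possibly unknown constant or function of $w_i$. We
observe $y_i$, $w_i$ and $t_i=I(y_i^*>c_i)$. Given $w_i$, the error $\epsilon_i$
has a distribution function $F_i$ with $F_i(0)=\tau$ and density $f_i$ at zero.
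Define
\[
\pi_i=P(t_i=1\mid w_i),\qquad \iota_i=\pi_i-(1-\tau),\qquad
h_i=\iota_i/\pi_i,\qquad a_i=I(h_i>0).
\]
When $a_i=1$, the $\tau$-quantile of $y_i^*$ lies above $c_i$. It is then the
$h_i$-quantile of $y_i$ given $w_i$ and $t_i=1$, and the density of that
conditional law at this point is
\[
f_i^+=f_i/\pi_i .
\]

\section{The DMLCQR estimator}

\subsection{The Neyman-orthogonal score}

Let $v_i=d_i-x_i'\mu_0$ be the residual of the weighted projection defined by
\begin{equation}\label{e:proj}
\Eb[t\,af^+vx]=\Eb[afvx]=0 .
\end{equation}
For a candidate value $\hat\eta=(\hat\pi,\hat g,\hat v)$ of $\eta_0=(\pi,g,v)$,
put $\hat h_i=1-(1-\tau)/\hat\pi_i$ and $\hat a_i=I(\hat h_i>0)$. Hong's score is
\[
\psi_i(\theta,\hat\eta)=\hat a_i\Big(t_i\{\hat h_i-I(y_i\le d_i\theta+\hat g_i)\}
+(t_i-\hat\pi_i)\frac{1-\tau}{\hat\pi_i}\Big)\hat v_i .
\]

\begin{lem}\label{l:score}
Let $\hat\eta$ be a fixed function of $w_i$ with $\hat\pi_i>0$, and let
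$\Delta_i=d_i(\theta-\theta_0)+\hat g_i-g_i$. Then
\begin{align}
\psi_i(\theta,\hat\eta)
 &=\hat a_i\hat v_i\{t_iI(\epsilon_i>\Delta_i)-(1-\tau)\},\label{e:score}\\
E[\psi_i(\theta,\hat\eta)\mid w_i]
 &=\hat a_i\hat v_i\min\{\iota_i,\ \tau-F_i(\Delta_i)\},\label{e:mean}
\end{align}
and $\psi_i^0:=\psi_i(\theta_0,\eta_0)=a_iv_i\{\tau-I(\epsilon_i\le0)\}$. If $F_i'$
is bounded by $C\ge1$ and is $C$-Lipschitz, then for every
$e\ge\max(|\hat\pi_i-\pi_i|,C|\Delta_i|)$,
\begin{equation}\label{e:key}
\big|E[\psi_i(\theta,\hat\eta)\mid w_i]+a_if_i\hat v_i\Delta_i\big|
\le2|\hat v_i|\Rem_i(e),\qquad \Rem_i(e)=e^2+eI(|\iota_i|\le e).
\end{equation}
\end{lem}

Together with \eqref{e:proj}, inequality \eqref{e:key} is the only form of Neyman
orthogonality that I need.

\subsection{Estimation algorithm}

Let $\Lambda$ be the logistic distribution function,
$\rho_h(z)=\{h-I(z\le0)\}z$ the check function, and $b\to0$ a bandwidth. Each
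regression below may be a Lasso or a Post-Lasso, and the Post-Lasso may always
retain $d$.

\medskip\noindent\textbf{Algorithm}
\begin{enumerate}
\item Split the sample uniformly at random into a fixed number $K\ge2$ of folds of
size $n=N/K$. Write $E_k$ for the average over fold $k$.
\item For each $k$, run the following on the observations outside fold $k$.
\begin{enumerate}
\item Fit $\hat\pi_i=\Lambda(X_i'\hat\alpha)$ by logit regression of $t$ on $X$.
\item For $u\in\{\tau-b,\tau,\tau+b\}$, fit $\hat\gamma_u$ with the loss
$t_iI(\hat h_{ui}>0)\rho_{\hat h_{ui}}(y_i-X_i'\gamma)$, where
$\hat h_{ui}=1-(1-u)/\hat\pi_i$. Write $\hat\gamma_\tau=(\hat\theta,\hat\beta')'$.
\item Set $\hat f_i=2b/\{X_i'(\hat\gamma_{\tau+b}-\hat\gamma_{\tau-b})\}$.
\item Fit $\hat\mu$ by least squares of $d$ on $x$ with weights
$t_i\hat a_i\hat f_i/\hat\pi_i$.
\end{enumerate}
Set $\hat\eta_k=(\hat\pi,\ x'\hat\beta,\ d-x'\hat\mu)$.
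\item Let
$\mathcal L_k(\theta)=\{E_k[\psi(\theta,\hat\eta_k)]\}^2/E_k[\psi(\theta,\hat\eta_k)^2]$.
The estimator $\tilde\theta$ is either the average of minimizers of the
$\mathcal L_k$ over $\Theta$ (DML1) or a minimizer of $\sum_k\mathcal L_k$ over
$\Theta$ (DML2).
\end{enumerate}

\subsubsection*{Comment 1. The density weight}
Hong has $f_i$ where I have $f_i^+$: in \eqref{e:proj}, in Step 2(d) and in the
variance. By \eqref{e:key}, the slope of the conditional mean involves
$a_if_i=E[t_ia_if_i^+\mid w_i]$. The weight $t_ia_if_i$ therefore carries an extra
factor $\pi_i$. Comment 3 shows that the difference matters.

\subsubsection*{Comment 2. The search interval}
The interval $\Theta$ may be random. For some $\delta_N\to0$, I require with
probability tending to one that
\[
\{|\theta-\theta_0|\le N^{-1/2}/\delta_N\}\subset\Theta\subset
\{|\theta-\theta_0|\le\delta_N\}.
\]
The first inclusion is Condition IQR(2) in Hong's appendix. The second replaces the
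consistency of the minimizer, which is assumed there in Condition IQR(3). As in
\citet{bck}, one can take an interval of radius $1/\log N$ around the preliminary
estimate $\hat\theta$; see Theorem \ref{t:first}.

\subsection{Asymptotic properties}

\subsubsection{Regularity conditions}

Let $s\ge1$ be the sparsity index and $Y_i=(1,v_i,X_i')'$, and put
\[
L=\log(pN),\qquad \ell=\sqrt{L/N},\qquad \varrho=\sqrt s\,\ell,\qquad
B=\big(E\max_i\|Y_i\|_\infty^4\big)^{1/4}.
\]
In the conditions, $\xi$ ranges over the unit vectors of $\mathbb R^{p+1}$.

\medskip
\textit{Condition AS.} (1) $\|\mu_0\|\le C$, $\|\beta_0\|_0\le s$ and
$\Eb[r^2]\le Cs/N$. For some $\mu_s$ with $\|\mu_s\|_0\le s$,
$\Eb[\{x'(\mu_0-\mu_s)\}^2]\le Cs/N$. (2) $F_i'$ is bounded by $C$ and is
$C$-Lipschitz, and $f_i\ge c$.

\textit{Condition M.} (1) $\Eb[a(X'\xi)^2]\ge c$ and $\Eb[(X'\xi)^4]\le C$.
(2) $\Eb[afvr]=o(N^{-1/2})$ and $\Eb[(X'\xi)^2r^2]\le Cs/N$.
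(3) $(B^2s^2+s^3)L^3=o(N)$ and $B^4sL=o(N)$.

\textit{Condition D.} (1) For $u\in\{\tau-b,\tau,\tau+b\}$, the conditional
$u$-quantile of $y_i^*$ is $Q_{ui}=X_i'\gamma_u+r_{ui}$, where
$\gamma_\tau=(\theta_0,\beta_0')'$, $\|\gamma_u\|_0\le s+1$ and
$|r_{ui}|\le\delta_Nb$. The conditional density at $Q_{ui}$ is at least $c$.
(2) $b^2sL\to0$, $Nb^8\to0$ and $s^2L=o(Nb^4)$.

\textit{Condition N.} $\Eb[\{1+(X'\xi)^2\}I(|\iota-z|\le\kappa)]\le C\kappa$ for all
numbers $\kappa>0$ and $|z|\le c$.

\medskip
These are the parts of Hong's four conditions that I use, with two repairs besides
Comment 1. First, the eigenvalue bound in M(1) and the first bound in M(2) refer to
the selected sample, and the second bound in M(2) includes $d$. Hong's proof also
applies these bounds to the selected sample and to $v$. Without the first change,
the selected sample could be empty. Second, Hong's Condition N(2) asks for a bounded
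density of $\iota_i$ given $w_i$, which cannot exist because $\iota_i$ is a function
of $w_i$. Condition N is what that bound would yield after integration against
$1+(X_i'\xi)^2$. It holds if the unconditional density of $\iota_i$ and
$E[(X_i'\xi)^2\mid\iota_i]$ are bounded near zero.

Condition D(2) follows from Hong's version with the recommended penalty
$\lambda\lesssim\sqrt{NL}$ and the order $\bar k=2$ of the difference quotient in
Step 2(c). Indeed, Hong's index $\tilde s$ then satisfies
$\tilde s\gtrsim s/b^2+Nb^4/L$, and Hong assumes $b^4\tilde sL\to0$ and
$s\tilde sL=o(Nb^2)$.

The next condition records the first-step rates.

\medskip
\textit{Condition R.} For every fold,
\[
\Eb[(\hat\pi-\pi)^4]^{1/4}+\|\hat\beta-\beta_0\|\lesssim_P\varrho,\qquad
\|\hat\beta-\beta_0\|_1\lesssim_Ps\ell,\qquad
\varrho\|\hat\mu-\mu_0\|=o_P(N^{-1/2}).
\]
Hong's proof uses the rate $\varrho$ for $\hat\pi$ and $\hat\beta$ in mean square; I
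also use the fourth-moment and $\ell_1$ forms shown. For $\hat\mu$, Hong uses the
rate $\varrho/b+b^2$, which under D(2) implies the last bound. The following
condition serves only to verify Condition R.

\medskip
\textit{Condition L.} (1) $|\pi_i-\Lambda(X_i'\alpha_0)|\le C\varrho$, where
$\|\alpha_0\|_0\le s$ and $\|\alpha_0\|\le C$.
(2) $\Eb[r_u^2]\le Cs/N$ for $u=\tau\pm b$, and
$|(Q_{\tau+b,i}-Q_{\tau-b,i})/(2b)-1/f_i|\le Cb^2$.
(3) Each Lasso minimizes the average loss plus a penalty $\sum_j\lambda_j|\gamma_j|$
on its coefficients $\gamma$, where $C_0\ell\le\lambda_j\le C_1\ell$ for all $j$ with
probability tending to one. Here $C_0$ is a sufficiently large constant and $C_1$ is
any constant. (4) $B^4s^2L=o(Nb^4)$.

\medskip
Part (1) supplies a model for the censoring probability, and part (2) controls the
density estimate. Part (3) fixes the size of the penalties; I do not analyze
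particular data-driven loadings. Part (4) strengthens D(2) by the factor $B^4$, so
it adds nothing when the regressors and $v_i$ are bounded.

\subsubsection{Main results}

The first result is Theorem 1 of \citet{hong} in corrected form.

\begin{thm}\label{t:main}
Under Conditions AS, M, D, N and R, both DML1 and DML2 satisfy
\[
\sqrt N(\tilde\theta-\theta_0)=\frac1{J\sqrt N}\sum_{i=1}^N\psi_i^0+o_P(1),
\qquad
\bar\sigma_N^{-1}\sqrt N(\tilde\theta-\theta_0)\overset d\to N(0,1),
\]
where $\bar\sigma_N^2=\Omega/J^2$, $J=\Eb[t\,af^+dv]=\Eb[afv^2]$ and
$\Omega=\Eb[(\psi^0)^2]=\tau(1-\tau)\Eb[av^2]$.
\end{thm}

The second result shows that the algorithm attains the required rates.

\begin{thm}\label{t:first}
Under Conditions AS, M, D, N and L, Condition R holds and
$|\hat\theta-\theta_0|\lesssim_P\varrho$. Hence the conclusion of Theorem
\ref{t:main} holds, in particular with
$\Theta=\{\theta:|\theta-\hat\theta|\le1/\log N\}$.
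\end{thm}

\subsubsection*{Comment 3. A counterexample to the printed variance}
Take i.i.d.\ data with $\tau=1/2$, $c_i=0$, $y^*=z+\epsilon$ and $x=(1,z)'$. Let
$d$, $z$ and $\epsilon$ be independent, where $d$ is a fair random sign, $z$ has a
smooth symmetric density supported on $[-1,1]$, and $\epsilon$ is standard logistic.
Then $\pi=\Lambda(z)$, $f=1/4$ and $v=d$ with either density weight. With $s=2$ and
$b=N^{-1/6}$, the conditions above on the data hold. So do Hong's, if the density in
N(2) is read unconditionally.

In this example $\Eb[t\,afvx]=0$, so the proof of Theorem \ref{t:first} also applies
to Hong's weights $t_i\hat a_i\hat f_i$. Theorem \ref{t:main} gives $J=1/8$. The
printed Jacobian is $\Eb[t\,afdv]=\bar\pi/8$, where
$\bar\pi=E[\Lambda(z)\mid z>0]<3/4$. The statistic in the printed theorem therefore
converges to $N(0,\bar\pi^2)$ and not to $N(0,1)$.

\section{Conclusion}

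Once the censoring probability is cancelled from the DMLCQR score, asymptotic
normality follows from a pointwise bias bound and monotonicity. The same calculation
identifies the correct density weight. In applications, the estimated density should
be divided by $\hat\pi_i$ wherever it is multiplied by $t_i$.

\newpage
\part*{Appendix}
\section*{A\quad Proofs of the results}

\subsection*{A.1\quad Proof of Lemma \ref{l:score}}

I drop the index $i$. The terms in $1/\hat\pi$ cancel:
\[
t\hat h+(t-\hat\pi)(1-\tau)/\hat\pi=t-(1-\tau).
\]
Since $y=y^*$ when $t=1$, this gives \eqref{e:score}. Given $w$, the events
$\{t=1\}$ and $\{\epsilon>\Delta\}$ are both upper tails of $\epsilon$. Their
intersection has probability $\min\{\pi,1-F(\Delta)\}$, which gives \eqref{e:mean}.
If $a=1$, then $\epsilon>0$ implies $t=1$, which gives the formula for $\psi^0$.

Put $D=\tau-F(\Delta)$, so that $|D|\le e$ and $|D+f\Delta|\le C\Delta^2\le e^2$. If
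$|\iota|>e$, then $\hat a=a$ and $\hat a\min(\iota,D)=aD$. If $|\iota|\le e$, then
$|\hat a\min(\iota,D)-aD|\le2e$. This proves \eqref{e:key}.\qed

\subsection*{A.2\quad Averages over a fold}

\begin{lem}\label{l:fold}
Let $Z_i$ and $\zeta_i$ depend only on observation $i$, with $|\zeta_i|\le C$. Then
(a) $|E_k[Z]-\Eb[Z]|\lesssim_P(\Eb[Z^2]/N)^{1/2}$, and (b) with probability tending
to one, every entry of $(E_k-\Eb)[\zeta YY']$ is at most $C\ell$ in absolute value.
\end{lem}

\begin{proof}
Generate the partition by grouping the indices at random into $n$ blocks of size $K$
and then dealing each block to the $K$ folds by an independent random permutation.
Given the blocks, fold $k$ consists of $n$ independent draws, one from each block,
and their average expectation is $\Eb$. Chebyshev's inequality gives (a).

Let $\chi_i=I(\|Y_i\|_\infty^2\le1/\ell)$. By M(3), the probability that some
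$\chi_i$ vanishes is at most $B^4\ell^2\to0$. By independence,
$\sum_iP(\chi_i=0)\to0$. Inserting $\chi$ therefore leaves $E_k$ unchanged with
probability tending to one. By Cauchy--Schwarz and M(1), it changes each entry of
$\Eb[\zeta YY']$ by $o(N^{-1/2})$. The truncated entries are bounded by $C/\ell$ and
have bounded average variance. For $m\ge1$, Bernstein's inequality bounds the
probability of a deviation $m\ell$ by $2\exp(-cmL)$. Take $m$ a large constant and
sum over the $(p+3)^2$ entries.
\end{proof}

\subsection*{A.3\quad Proof of Theorem \ref{t:main}}

By AS and M(1), $J$ and $\Omega$ are bounded and bounded away from zero. Condition
D(2) gives $s^4L^3=(b^2sL)^2\,s^2L/b^4=o(N)$. Together with M(3), this yields
\begin{equation}\label{e:growth}
\varrho^{3/2}+(s/N)^{2/3}=o(N^{-1/2}).
\end{equation}

Fix $k$ and write $\|Z\|_{q,k}=(E_k[|Z|^q])^{1/q}$. Given the partition and the
auxiliary sample, the estimates are fixed, and the mean of a nonnegative fold
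average is at most $K$ times the corresponding $\Eb$. Markov's inequality and the
conditions thus give, for any deterministic $\kappa=\kappa_N>0$,
\begin{equation}\label{e:rates}
\begin{gathered}
\|\hat\pi-\pi\|_{4,k}+\|x'(\hat\beta-\beta_0)\|_{4,k}\lesssim_P\varrho,\qquad
\|\hat v-v\|_{2,k}=o_P(N^{-1/2}/\varrho)=o_P(1),\\
\|d\|_{4,k}+\|v\|_{4,k}+\|\hat v\|_{4,k}\lesssim_P1,\\
E_k[(1+|\hat v|)r^2]\lesssim_Ps/N,\qquad
E_k[(1+|\hat v|)I(|\iota|\le\kappa)]\lesssim_P\kappa .
\end{gathered}
\end{equation}
Since $I(|\iota|\le e)\le I(|\iota|\le\kappa)+e^2/\kappa^2$, letting $\kappa\to0$
slowly shows that
\begin{equation}\label{e:small}
\|e\|_{2,k}=o_P(1)\quad\text{implies}\quad E_k[I(|\iota|\le e)]=o_P(1).
\end{equation}

Let $\G$ be generated by the partition, the auxiliary sample with its estimates, and
all the $w_i$. Given $\G$, the errors in fold $k$ are independent with laws $F_i$.
Write $\psi_i(\theta)=\psi_i(\theta,\hat\eta_k)$ and
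$\bar\psi_i(\theta)=E[\psi_i(\theta)\mid\G]$. All remainders below are uniform in
$|\theta-\theta_0|\le\delta_N$.

\medskip\noindent\textbf{Step 1. The conditional mean.} I show that
\begin{equation}\label{e:step1}
E_k[\bar\psi(\theta)]=-J(\theta-\theta_0)+o_P(N^{-1/2}+|\theta-\theta_0|).
\end{equation}
The linear term in \eqref{e:key} averages to
\[
E_k[af\hat v\Delta]=E_k[af\hat vd](\theta-\theta_0)+E_k[afvx]'(\hat\beta-\beta_0)
-E_k[afvr]+E_k[af(\hat v-v)(\hat g-g)].
\]
By Lemma \ref{l:fold}(a) and \eqref{e:rates}, $E_k[af\hat vd]=J+o_P(1)$. The second
term is $O_P(\ell\cdot s\ell)=O_P(\varrho^2)$ by \eqref{e:proj} and Lemma
\ref{l:fold}(b). The third is $o_P(N^{-1/2})$ by M(2) and Lemma \ref{l:fold}(a). The
fourth is $o_P(N^{-1/2})$ by \eqref{e:rates}.

For the remainder, apply \eqref{e:key} with the largest of
\[
e_1=3C\{|\hat\pi-\pi|+|x'(\hat\beta-\beta_0)|\},\qquad e_2=3C|r|,\qquad
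e_3=3C|d|\,|\theta-\theta_0|.
\]
It suffices to bound each $E_k[|\hat v|\Rem(e_j)]$. Separating $e\le\kappa$ from
$e>\kappa$ gives
\[
eI(|\iota|\le e)\le\kappa I(|\iota|\le\kappa)+e^{m+1}/\kappa^m,\qquad m=1,2.
\]
Take $m=2$ and $\kappa=\varrho^{3/4}$ for $e_1$, and take $m=1$ and
$\kappa=(s/N)^{1/3}$ for $e_2$. H\"older's inequality and \eqref{e:rates} give
\[
E_k[|\hat v|\Rem(e_1)]\lesssim_P\varrho^{3/2},\qquad
E_k[|\hat v|\Rem(e_2)]\lesssim_P(s/N)^{2/3}.
\]
Finally, by Cauchy--Schwarz and \eqref{e:small},
\[
E_k[|\hat v|\Rem(e_3)]\lesssim|\theta-\theta_0|\,
E_k\big[|\hat vd|\{\delta_N|d|+I(|\iota|\le3C\delta_N|d|)\}\big]
=o_P(|\theta-\theta_0|).
\]
With \eqref{e:growth}, this proves \eqref{e:step1}.

\medskip\noindent\textbf{Step 2. Comparison with the true score.} By
\eqref{e:score}, $|\psi_i(\theta)-\psi_i^0|\le H_i$, where
\[
H=|\hat v-v|+|v|I(|\iota|\le|\hat\pi-\pi|)
+|v|I(|\epsilon|\le\delta_N|d|+|\hat g-g|).
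\]
Given $\G$, the last indicator has mean at most $C(\delta_N|d|+|\hat g-g|)$. Hence
$E[E_k[H^2]\mid\G]=o_P(1)$ by \eqref{e:rates}, \eqref{e:small} and Cauchy--Schwarz.
Also $E[\psi_i^0\mid\G]=0$, and $E_k[(\psi^0)^2]=\Omega+o_P(1)$ by Lemma
\ref{l:fold}(a). The conditional Markov and Chebyshev inequalities now give
\begin{equation}\label{e:step2}
E_k[\psi(\theta)^2]=\Omega+o_P(1),\qquad
E_k[\psi(\theta_0)-\bar\psi(\theta_0)-\psi^0]=o_P(N^{-1/2}).
\end{equation}

\medskip\noindent\textbf{Step 3. Monotonicity.} Put $\theta_u=\theta_0+u/\sqrt N$.
Split the fold into two parts according to the sign of $d_i\hat v_i$, which is known
given $\G$. For either part, define
\[
V(u)=\frac{\sqrt N}{n}\sum_{i\in\text{part}}\{\psi_i(\theta_u)-\psi_i(\theta_0)\},
\qquad W(u)=V(u)-E[V(u)\mid\G].
\]
By \eqref{e:score}, $V$ is monotone. Let
$\Gamma=CE_k[|d|(|\hat v|+\hat v^2)]\lesssim_P1$. Because the error densities are
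bounded, $E[V(u)\mid\G]$ is $\Gamma$-Lipschitz and
$E[W(u)^2\mid\G]\le\Gamma|u|/\sqrt N$.

Fix $\kappa>0$ and let $u_j=(1+\kappa)^j-1$ for $j\ge0$. Then
\[
E\Big[\sum_{j\ge0}\frac{W(u_j)^2}{(1+u_j)^2}\ \Big|\ \G\Big]
\le\frac{\Gamma}{\sqrt N}\sum_{j\ge0}(1+\kappa)^{-j}=o_P(1).
\]
For $u_j\le u\le u_{j+1}$, monotonicity gives
\[
|W(u)|\le\max\{|W(u_j)|,|W(u_{j+1})|\}+\Gamma\kappa(1+u_j).
\]
The same argument applies to $u<0$. Thus
$\sup_u|W(u)|/(1+|u|)\le\Gamma\kappa+o_P(1)$ for every $\kappa$, so the supremum is
$o_P(1)$. Adding the two parts and using \eqref{e:step1} and \eqref{e:step2},
\begin{equation}\label{e:lin}
\sqrt NE_k[\psi(\theta_u)]=Z_k-Ju+o_P(1+|u|),\qquad
Z_k=\sqrt NE_k[\psi^0]=O_P(1).
\end{equation}

\medskip\noindent\textbf{Step 4. The minimizer.} Let $\mathcal K$ be a set of folds,
and let $\theta_{\hat u}$ minimize $\sum_{k\in\mathcal K}\mathcal L_k$ over $\Theta$.
By \eqref{e:step2} and \eqref{e:lin},
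\[
\Big\{N\Omega\sum_{k\in\mathcal K}\mathcal L_k(\theta_u)\Big\}^{1/2}
=q(u)+o_P(1+|u|),\qquad
q(u)=\Big\{\sum_{k\in\mathcal K}(Z_k-Ju)^2\Big\}^{1/2}.
\]
The function $q$ is minimized at
$u^*=\sum_{k\in\mathcal K}Z_k/(J|\mathcal K|)=O_P(1)$, and $\theta_{u^*}\in\Theta$
with probability tending to one. Therefore $q(\hat u)\le q(u^*)+o_P(1+|\hat u|)$.
Since $q(u)\ge J|u|-O_P(1)$, this forces $\hat u=O_P(1)$. By Pythagoras' theorem,
\[
|\mathcal K|J^2(\hat u-u^*)^2=q(\hat u)^2-q(u^*)^2=o_P(1).
\]
For DML2, let $\mathcal K$ contain all folds. For DML1, take single folds and
average. In both cases,
\[
\sqrt N(\tilde\theta-\theta_0)=\frac1{JK}\sum_{k=1}^KZ_k+o_P(1)
=\frac1{J\sqrt N}\sum_{i=1}^N\psi_i^0+o_P(1).
\]
The $\psi_i^0$ are independent and centered, with $\Omega\ge c$ and
$\Eb[(\psi^0)^4]\le C$. Lyapunov's theorem completes the proof.\qed

\subsection*{A.4\quad Proof of Theorem \ref{t:first}}

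\subsubsection*{A.4.1\quad Lemmas}

I use the contraction principle \citep[Theorem 4.12]{lt}. Let $\varsigma_i$ be
independent fair signs, let $\phi_i$ be $1$-Lipschitz with $\phi_i(0)=0$, let
$\mathcal Z\subset\mathbb R^n$ be bounded, and let $\Psi\ge0$ be convex and
increasing. Then
\[
E\Psi\Big(\tfrac12\sup_{z\in\mathcal Z}\Big|\sum_i\varsigma_i\phi_i(z_i)\Big|\Big)
\le E\Psi\Big(\sup_{z\in\mathcal Z}\Big|\sum_i\varsigma_iz_i\Big|\Big).
\]
From here on, $\xi$ need not be a unit vector.

\begin{lem}\label{l:contr}
Let the function $\phi_i$ depend only on observation $i$, vanish at zero and be
$C(1+|v_i|)$-Lipschitz. With probability tending to one,
$|(E_k-\Eb)[\phi(X'\xi)]|\le C\ell(\|\xi\|_1+\ell)$ for all $\|\xi\|_1\le1$.
\end{lem}

\begin{proof}
Condition on the blocks and insert $\chi$ as in Lemma \ref{l:fold}. This changes the
mean by $o(N^{-1/2})\|\xi\|$. Let $U_R$ be the supremum of
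$|(E_k-\Eb)[\chi\phi(X'\xi)]|$ over $\|\xi\|_1\le R$. Symmetrization and contraction
give
\[
E\exp(n\ell U_R/R)\le
E\exp\Big(C\max_j\Big|\sum_{i\in\text{fold }k}
\ell\varsigma_i\chi_i(1+|v_i|)X_{ij}\Big|\Big)\le2(p+1)\exp(Cn\ell^2).
\]
The last step holds because the summands are independent, centered and bounded by
$2$, with average variance at most $C\ell^2$. Since $n\ell^2=L/K$, Markov's
inequality gives $P(U_R>C\ell R)\le1/N$ for a large enough $C$. Apply this to the
$O(\log N)$ radii $R=1,\frac12,\frac14,\dots$ that exceed $\ell/2$.
\end{proof}

The next lemma is deterministic and covers all three regressions. It does not require
a smooth loss.

\begin{lem}\label{l:lasso}
Let $M$ be a finite convex function with $M(0)=0$. Let $A\ge\lambda>0$,
$\|\gamma\|_0\le A^2/\lambda^2$ and $\lambda\le\lambda_j\le C\lambda$. Suppose that
\[
c\|\xi\|^2-\tfrac\lambda2\|\xi\|_1-A^2\le M(\xi)\le
C\|\xi\|^2+\tfrac\lambda2\|\xi\|_1+A^2\qquad\text{for }\|\xi\|_1\le R.
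\]
Let $\hat\xi$ minimize $M(\xi)+\sum_j\lambda_j|\gamma_j+\xi_j|$. Let $\tilde\xi$
minimize $M(\xi)$ subject to $\supp(\gamma+\xi)\subset S$, where $S$ is
$\supp(\gamma+\hat\xi)$ with at most one index added. If $A^2/(\lambda R)$ is small
enough, then $\hat\xi$ and $\tilde\xi$ satisfy
\begin{equation}\label{e:lasso}
\|\xi\|^2+\lambda\|\xi\|_1\lesssim A^2 .
\end{equation}
All constants depend only on $c$ and $C$.
\end{lem}

\begin{proof}
\textit{Lasso.} Consider the convex set on which the penalized criterion does not
exceed its value at zero. It contains $0$ and $\hat\xi$. Splitting the penalty over
$\supp(\gamma)$ and its complement shows that $M(\xi)\le CA\|\xi\|-\lambda\|\xi\|_1$
on this set. By the lower bound on $M$, its points in the ball $\|\xi\|_1\le R$
satisfy \eqref{e:lasso}, and so lie strictly inside the ball. By convexity the whole
set lies in the ball.

\textit{Model size.} Suppose that $\gamma+\hat\xi$ has at least $m$ nonzero entries.
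Let $\xi^*_j=-\kappa\lambda\,\mathrm{sign}(\gamma_j+\hat\xi_j)$ on $m$ of them and
$\xi^*_j=0$ elsewhere, with $\kappa=1/(8C)$. By optimality, $M$ has a subgradient at
$\hat\xi$ equal to $-\lambda_j\,\mathrm{sign}(\gamma_j+\hat\xi_j)$ on these entries.
Provided that $\hat\xi+\xi^*$ is in the ball,
\[
\kappa\lambda^2m\le M(\hat\xi+\xi^*)-M(\hat\xi)
\le(2C\kappa^2+\kappa/2)\lambda^2m+O(A^2)=\tfrac34\kappa\lambda^2m+O(A^2).
\]
Hence $m\le C'A^2/\lambda^2$ for a constant $C'$. The choice
$m=\lfloor C'A^2/\lambda^2\rfloor+1$ has $\|\xi^*\|_1\lesssim A^2/\lambda$, so it meets
the proviso and gives a contradiction. Thus $|S|\lesssim A^2/\lambda^2$.

\textit{Post-Lasso.} Consider the convex set of $\xi$ supported on
$S\cup\supp(\gamma)$ with $M(\xi)\le\max\{M(\hat\xi),0\}$. It contains $0$ and
$\tilde\xi$. On this set, $M(\xi)\lesssim A^2$ and $\lambda\|\xi\|_1\lesssim A\|\xi\|$.
Its points in the ball therefore satisfy \eqref{e:lasso}, and we conclude as for the
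Lasso.
\end{proof}

\subsubsection*{A.4.2\quad Main result}

Let $E_T$ and $\|\cdot\|_{2,T}$ be the average and the root mean square over the
auxiliary sample. Since $E_T$ is an average of fold averages, Lemmas \ref{l:fold} and
\ref{l:contr} apply to it. The inequalities below hold with probability tending to
one. By L(4) and $b^2s\to0$, we have $B^4s^4\ell^2\to0$, so there is a deterministic
$\nu$ with
\[
Bs\ell=o(\nu),\qquad \nu^2=o(\ell).
\]

Let $a_i^\circ=\chi_iI(\iota_i>c_0,\ |X_i'\alpha_0|\le1/c_0)$. Conditions N and M(1)
give $\Eb[(a-a^\circ)(X'\xi)^2]\le C\{c_0+c_0^2+o(1)\}\|\xi\|^2$. Fix $c_0$ so small
that $\Eb[a^\circ(X'\xi)^2]\ge c\|\xi\|^2$. When $a_i^\circ=1$, we have
$\pi_i>1-\tau$, and $|X_i'\xi|\le\nu/\sqrt\ell\to0$ for $\|\xi\|_1\le\nu$. By Lemma
\ref{l:fold}(b), for all $\|\xi\|_1\le1$,
\begin{equation}\label{e:gram}
c\|\xi\|^2-C\ell\|\xi\|_1\le E_T[t\,a^\circ(X'\xi)^2]\le\|X'\xi\|_{2,T}^2
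\le C\|\xi\|^2+C\ell\|\xi\|_1 .
\end{equation}

For each regression, let $M(\xi)$ be the increase in average loss when $\xi$ is added
to the sparse target coefficient. I verify that, for some $A\ge\varrho$ and all
$\|\xi\|_1\le R$,
\begin{equation}\label{e:sand}
c\|\xi\|^2-\mathcal E(\xi)\le M(\xi)\le C\|\xi\|^2+\mathcal E(\xi),\qquad
\mathcal E(\xi)=C(\ell\|\xi\|_1+A\|\xi\|+A^2),
\end{equation}
where $c$ and $C$ do not depend on $C_0$ or $C_1$. By \eqref{e:gram}, a term
$A\|X'\xi\|_{2,T}$ can be absorbed into $\mathcal E$. Suppose also that
$A^2=o_P(\ell R)$. Since $CA\|\xi\|\le c\|\xi\|^2/2+O(A^2)$, Lemma \ref{l:lasso}
applies with $\lambda=C_0\ell$ and a constant multiple of $A$. Together with
\eqref{e:gram}, it shows that the Lasso or Post-Lasso error $\xi$ satisfies
\begin{equation}\label{e:out}
\|\xi\|+\|X'\xi\|_{2,T}\lesssim A,\qquad\|\xi\|_1\lesssim A^2/\ell .
\end{equation}

\medskip\noindent\textbf{Step 1. Logit regression.} Take $R=\nu$. The linear part of
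$M$ is $-E_T[\{t-\Lambda(X'\alpha_0)\}X'\xi]$. By Lemma \ref{l:fold}(b) and L(1), its
absolute value is at most $C\ell\|\xi\|_1+C\varrho\|X'\xi\|_{2,T}$. The Taylor
remainder lies between $cE_T[a^\circ(X'\xi)^2]$ and $\|X'\xi\|_{2,T}^2$. Thus
\eqref{e:sand} and \eqref{e:out} hold with $A=\varrho$. By M(1) and L(1),
\[
\Eb[(\hat\pi-\pi)^4]^{1/4}+\|\hat\pi-\pi\|_{2,T}\lesssim_P\varrho,\qquad
\max_i|\hat\pi_i-\pi_i|\lesssim_PBs\ell .
\]
In particular, $\max_i|\hat\pi_i-\pi_i|\le\nu$.

\medskip\noindent\textbf{Step 2. Quantile regression.} Take $R=\nu$ and fix
$u\in\{\tau-b,\tau,\tau+b\}$. In this step,
$\epsilon,r,\iota,h,a,\hat h,\hat a$ refer to level $u$, while $a^\circ$ is unchanged.
When $a^\circ=1$, we have $\iota\ge c_0/2$ and $\hat a=1$. The identity of
\citet{knight} reads
\[
\rho_h(\epsilon-z)-\rho_h(\epsilon)=-z\{h-I(\epsilon\le0)\}+G(z),\qquad
G(z)=\int_0^z\{I(\epsilon\le z')-I(\epsilon\le0)\}\,dz' .
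\]
With $\hat\zeta=t\hat a\{\hat h-I(\epsilon\le0)\}$, it gives
\[
M(\xi)=-E_T[\hat\zeta X'\xi]+E_T[t\hat a\{G(X'\xi-r)-G(-r)\}].
\]

Consider the first term. Since $E[tI(\epsilon\le0)\mid w]=\max(\iota,0)$, the variable
$\zeta=ta\{h-I(\epsilon\le0)\}$ has conditional mean zero. Lemma \ref{l:fold}(b) gives
$|E_T[\zeta X'\xi]|\le C\ell\|\xi\|_1$. As $ah=\max(h,0)$ is Lipschitz in $\pi$,
\[
|\hat\zeta-\zeta|\le C|\hat\pi-\pi|+\zeta^*,\qquad
\zeta^*=tI(\epsilon\le0)I(|\iota|\le\nu).
\]
Condition N gives
$\Eb[\zeta^*|X'\xi|]\le\nu\Eb[I(|\iota|\le\nu)|X'\xi|]\le C\nu^2\|\xi\|\le\ell\|\xi\|$.
By Lemma \ref{l:contr} with $\phi(z)=\zeta^*|z|$ and by Step 1, the first term is at
most $\mathcal E(\xi)$ in absolute value, with $A\lesssim_P\varrho$.

For the second term, note that $G$ is nonnegative and $1$-Lipschitz, and that
$E[G(z)\mid w]\le Cz^2$. Hence $E_T[G(-r)]+\Eb[G(-r)]\lesssim_Ps/N$. We also have
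$ta^\circ\le t\hat a\le1$. Apply Lemma \ref{l:contr} to $G(z-r)-G(-r)$, with and
without the factor $ta^\circ$. Up to $\mathcal E(\xi)$, the second term lies between
\[
\Eb[t\,a^\circ G(X'\xi-r)]\qquad\text{and}\qquad\Eb[G(X'\xi-r)]\le C\|\xi\|^2+Cs/N .
\]
When $a^\circ=1$, the bounded density gives $Q_{ui}-c_i\ge c_0/(2C)$, while
$z=X'\xi-r$ tends to zero uniformly. Since $G(z)=0$ unless $|\epsilon|\le|z|$, it
follows that $tG(z)=G(z)$. By D(1) and AS(2), $E[G(z)\mid w]\ge cz^2$ for such $z$.
The expression on the left is therefore at least $c\|\xi\|^2-Cs/N$. Thus
\eqref{e:sand} and \eqref{e:out} hold for $\hat\gamma_u-\gamma_u$ with
$A\lesssim_P\varrho$. Taking $u=\tau$ gives the claims on $\hat\beta$ and $\hat\theta$.

\medskip\noindent\textbf{Step 3. Weighted least squares.} By L(2),
\[
|1/\hat f_i-1/f_i|\le Cb^2+\frac1{2b}\sum_{u=\tau\pm b}
\{|X_i'(\hat\gamma_u-\gamma_u)|+|r_{ui}|\}.
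\]
The maximum over $i$ is $O_P(b^2+Bs\ell/b+\delta_N)$, which is $o_P(1)$ by L(4). Hence
$|\hat f_i-f_i|$ obeys the same bound up to a constant. Using
$\max_i|v_i|\lesssim_PB$,
\[
\|v(\hat f-f)\|_{2,T}+\|v(\hat\pi-\pi)\|_{2,T}\lesssim_Pb^2+B\varrho/b .
\]
The weights $\hat\omega=t\hat a\hat f/\hat\pi$ and $\omega=taf/\pi$ satisfy
\[
c\,ta^\circ\le\hat\omega\le C,\qquad
|\hat\omega-\omega|\le C\{|\hat f-f|+|\hat\pi-\pi|+I(|\iota|\le\nu)\}.
\]
Take $R=1$ and the target $\mu_s$, so that
\[
M(\xi)=E_T[\hat\omega(x'\xi)^2]-2E_T[\omega vx]'\xi
-2E_T\big[\{(\hat\omega-\omega)v+\hat\omega x'(\mu_0-\mu_s)\}x'\xi\big].
\]
The first term is controlled by \eqref{e:gram}. The second is at most
$C\ell\|\xi\|_1$ in absolute value, by \eqref{e:proj} and Lemma \ref{l:fold}(b). In the
third, Condition N and Lemma \ref{l:contr} give
\[
E_T[I(|\iota|\le\nu)|v|\,|x'\xi|]\le C\nu\|\xi\|+C\ell(\|\xi\|_1+\ell),
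\]
and Cauchy--Schwarz bounds the rest by $O_P(b^2+B\varrho/b)\|x'\xi\|_{2,T}$. Thus
\eqref{e:sand} holds with $A\lesssim_Pb^2+B\varrho/b+\nu$. By $Nb^8\to0$, L(4) and the
choice of $\nu$, we have $A^2=o_P(\ell)$, so \eqref{e:out} applies. Since
$\|\mu_s-\mu_0\|^2\lesssim s/N$ by AS(1) and M(1),
\[
\varrho^2\|\hat\mu-\mu_0\|^2=o_P(s\ell^3)=o_P(1/N),
\]
where the last step uses $s^2L^3=o(N)$. This proves Condition R. Finally,
$\varrho\log N\to0$, so the stated interval $\Theta$ meets the requirement of
Comment 2 once $\delta_N$ is enlarged to at least $2/\log N$.\qed

\end{document}
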